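# A Simpler, Truthful Approximation Algorithm for the Minimum Latency Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted minimum latency problem when each customer's weight is private and the repairman is allowed to idle. We give a randomized polynomial-time ascending auction that is truthful for every outcome of its coins. In every metric, the expected total cost to the customers, *including all their payments*, is at most 5.39 times the optimal weighted latency. A deterministic version achieves a factor of 11. To our knowledge, these are the first deterministic or universally truthful polynomial-time mechanisms for the problem with a constant guarantee. They do not match the factor of 3.59 known for public weights. The basic idea is to build the tour backward, raising prices along distributions that are hard to search, so that no $k$-MST or prize-collecting subroutine is needed. In particular, $n$ minimum spanning tree computations suffice to recover, in expectation, the factor of 7.18 of Archer, Levin, and Williamson. We also show that on stars the best factor achievable by a deterministic ascending auction is exactly $3+2\sqrt2$.

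**Key words.** minimum latency problem, traveling repairman, approximation algorithm, truthful mechanism, ascending auction

**AMS subject classifications.** 68W25, 90C27, 91B26

## 1. Introduction.

A repairman starts at a root $r$ of a metric space with distances $c$ and must visit a set $V$ of $n$ customers. Customer $v$ loses $w_v>0$ for each unit of time it waits. The *weighted minimum latency problem* (MLP) asks for visiting times $t_v$ that minimize $\sum_v w_vt_v$. We call $t$ a *schedule* if $t_v\ge c(r,v)$ and $|t_u-t_v|\ge c(u,v)$ for all $u,v$. Thus the repairman may idle, or pass a customer without serving it. Neither changes the optimal value, which we denote by $OPT(w)$. Customers may share a location, but we assume that none is located at the root.

Archer, Levin, and Williamson (ALW) [1] gave a $2\gamma\approx7.18$-approximation algorithm for this problem, where $\gamma\approx3.5911$ solves $\gamma\ln\gamma=\gamma+1$. Their algorithm quotes a price $\lambda$, offers a penalty of $\lambda w_v$ for skipping $v$, and calls a prize-collecting Steiner tree (PCST) subroutine. The weights, however, describe the impatience of the customers, and only the customers know them. This suggests a question. *Can we ensure that a customer who reports a larger weight is never served later?* Such monotonicity is exactly what is needed for payments to make honest reporting optimal [2, 19]. The ALW analysis gives no such assurance. A reported weight affects the trees, the critical values of $\lambda$, the choice of trees to concatenate, and their orientations. As ALW point out, even the size of the PCST solution is not monotone in $\lambda$.

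A *mechanism* takes a bid $b_v>0$ from each customer and outputs a schedule and payments $\pi_v\ge0$. The *cost* of $v$ is $w_vt_v+\pi_v$. The mechanism is *truthful* if bidding $w_v$ minimizes this cost, whatever the others bid. It is *weakly group-strategyproof* if no coalition can misreport so that all its members strictly gain. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins. Since the MLP takes the customers' point of view, we count payments as losses, as in [14]. We compare the *total cost* $\sum_v(w_vt_v+\pi_v)$ with $OPT(w)$, which includes no payments. Our upper bounds therefore also hold for the weighted latency alone.

Blum et al. [5] gave the first constant factor algorithm for the MLP, and Goemans and Kleinberg (GK) [12] improved their method of concatenating tours. The best published guarantee we know for general metrics is $\gamma$, due to Chaudhuri et al. [7], and trees admit an approximation scheme [23]. The algorithms we know for general metrics all solve a partial covering problem, such as $k$-MST or PCST, or a linear relaxation of one [1, 5, 6, 7, 8, 12, 20]. None of these papers considers incentives.

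The Vickrey–Clarke–Groves mechanism is truthful, but it requires an exact solution to an NP-hard problem. One could presumably combine the method of Lavi and Swamy [16] with a relaxation from [20] to obtain weighted latency close to $\gamma OPT$. The result would be truthful only in expectation, and that method by itself does not control total cost. Closest to our work are the deferred-acceptance auctions of Milgrom and Segal [18], and their extension to many levels of service by Gkatzelis, Markakis, and Roughgarden [10]. The latter paper treats weighted completion time on machines, where there is no travel between jobs.

In this paper we answer the question affirmatively, with the guarantees in Table 1. All of our mechanisms are ascending auctions with $n$ rounds. They are monotone, truthful, and weakly group-strategyproof for every outcome of their coins.

**Table 1.** *Ratio of (expected) total cost to $OPT(w)$.*

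| Metric | Randomized | Deterministic | Main work per round |
|---|---|---|---|
| General | $3\gamma/2<5.39$ | $11$ | Held–Karp dual and Christofides tour |
| General | $2\gamma\approx7.18$ | $15$ | one minimum spanning tree |
| Tree | $\gamma\approx3.59$ | $7$ | one depth-first search |
| Star | $\gamma$ | $3+2\sqrt2\approx5.83$ | maintaining a queue |

The second row may be of interest even when weights are public. Much of [1] is devoted to reducing the number of PCST calls, and its strongly polynomial randomized algorithm for the weighted problem makes $O(n^2\log^2n)$ of them. We obtain the same factor with none, using $O(n^3)$ operations in all.

We also prove two lower bounds. No deterministic ascending auction beats $3+2\sqrt2$, even on stars, even with unlimited computation, and even if payments are not counted. Hence the last entry of the deterministic column is optimal, and our randomized auction for general metrics outperforms every deterministic one in the worst case. Moreover, no truthful mechanism of any kind guarantees total cost below $2\,OPT$.

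Several of our ingredients are borrowed. The geometric time windows, random shift, and random orientation come from [5, 12]. The payment rule is Ausubel's clinching rule [3], and the incentive argument is the usual one for deferred acceptance [10, 18]. Building a schedule backward while decomposing the weights is familiar from machine scheduling; see Mastrolilli et al. [17]. Our price directions come from Bird's cost shares [4] and from Gal's solution of the search game on a tree [9]. What is new is that these directions, computed on the remaining customers alone, can replace the partial covering subroutine altogether.

The paper is organized as follows. Section 2 explains the idea, section 3 states the algorithm in terms of a tour-generating primitive, and section 4 analyzes it. Section 5 supplies the primitive. Section 6 treats stars and proves the lower bounds, and section 7 lists some open questions.

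## 2. Intuition and overview.

Earlier algorithms ask which customers can be reached within a given budget. The answer depends on the bids in a way that is hard to control. We instead start with all the customers and ask who is willing to wait.

Each remaining customer holds an appointment and faces a price per unit of time saved. Prices rise, and a customer leaves, keeping its appointment, when its price reaches its bid. Whenever the remaining set admits a substantially shorter tour, we book that tour in an earlier window and move all remaining appointments into it. A customer's bid determines only when it leaves, and staying longer can only make its appointment earlier. This gives monotonicity.

The difficulty is to choose the rates at which prices rise. We use a probability vector $x$ on the remaining set $S$ with the following property: every schedule has $x$-weighted latency at least a constant fraction of the length of our tour of $S$. The current appointments are then a good solution for the weights $x$. At the end of the auction, the bid vector has been written as a nonnegative combination of such vectors. Since $OPT$ is superadditive in the weights, the guarantees for the individual rounds add up. Their sum turns out to account for the payments as well as the waiting.

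## 3. The algorithm.

### 3.1. Clocks.

Let $S_j$ be the set of customers present in round $j$, with $S_1=V$. A *clock* is a rule that specifies appointments $\tau^j_v$ for $v\in S_j$ and a probability vector $x^j$ supported on $S_j$. These may depend only on the metric, the coins, and $S_1,\dots,S_j$. We require that $\tau^j_v\le\tau^{j-1}_v$, and that the final appointments always form a schedule. Starting with prices $p^0=0$, round $j=1,\dots,n$ proceeds as follows.

1. If $j>1$, each $v\in S_j$ pays $p^{j-1}_v(\tau^{j-1}_v-\tau^j_v)$.
2. Each $v$ with $x^j_v>0$ has the *key* $\big((b_v-p_v^{j-1})/x^j_v,\ v\big)$. Let $(\epsilon_j,v_j)$ be the lexicographically smallest key, and set $p^j=p^{j-1}+\epsilon_jx^j$.
3. Customer $v_j$ leaves, with $t_{v_j}=\tau^j_{v_j}$.

A price never exceeds the corresponding bid, and it equals the bid when the customer leaves. Therefore $\epsilon_j\ge0$ and

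$$b=\sum_{j=1}^n\epsilon_jx^j. \tag{1}$$

### 3.2. Setting the appointments.

We extend the notation $OPT(x)$ to nonnegative vectors $x$. Customers outside the support of $x$ do not affect this value, since they can be served last.

**Definition 3.1.** An *$\alpha$-certified tour* of a nonempty set $S\subseteq V$ is a closed tour $C_S$ through $S\cup\{r\}$, together with a probability vector $x^S$ supported on $S$, such that

$$h(S):=\tfrac12c(C_S)\le\alpha\,OPT(x^S).$$

Assume for now that we have a deterministic procedure that computes such a pair from $S$ and the metric.

Fix a base $\beta>1$ and a shift $U\in[0,1)$, and put $L_k=\beta^{k+U}$ for $k\in\mathbb Z$. *Window $k$* is the time interval

$$\left[\frac{2L_k}{\beta-1},\ \frac{2L_{k+1}}{\beta-1}\right],$$

which has length $2L_k$. The *level* of $S$ is the least $k$ with $h(S)\le L_k$.

In round $j$ we set $x^j=x^{S_j}$. If $j=1$, or if the level $k$ of $S_j$ is lower than the levels of all previous sets, we *book* $C_{S_j}$ in window $k$. This means that each $v\in S_j$ receives the appointment $2L_k/(\beta-1)+z_v$, where $z_v$ is the distance from $r$ to $v$ along the tour. Otherwise the appointments are unchanged.

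This rule is a clock. Appointments move only to earlier windows, each window holds at most one tour, and that tour fits in it. A repairman who starts each booked tour at the beginning of its window, and otherwise idles at $r$, keeps all the final appointments.

The *randomized auction* uses $\beta=\gamma$, draws $U$ uniformly, and reverses all tours with probability $1/2$, independently of $U$. The *deterministic auction* uses $\beta=2$, $U=0$, and a fixed orientation for each tour.

## 4. Analyzing the incentives and the approximation ratio.

We first prove two lemmas that hold for every clock. We then bound the appointments in a single round.

**Lemma 4.1.** *For every outcome of its coins, a clock is truthful and weakly group-strategyproof, and $t_v$ is nonincreasing in $b_v$.*

*Proof.* Compare a run in which a coalition bids truthfully with one in which it does not, the other bids being fixed. If the smallest keys agree in every round, the outcomes are identical. Otherwise, consider the first round in which they differ. Until step 2 of this round, the two runs have the same prices, appointments, and payments. Let $v$ own the smaller of the two smallest keys. Its key is larger in the other run, so $v$ belongs to the coalition. From this point on, moving its appointment earlier by $\Delta$ at price $p$ changes its cost by $(p-w_v)\Delta$.

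Suppose the smaller key occurs in the truthful run. There $v$ leaves now, at price $w_v$. In the other run $\epsilon_j$ is at least as large, so any later purchase by $v$ is at a price of at least $w_v$. Hence $v$ gains nothing.

Suppose instead that the smaller key occurs in the untruthful run. There $v$ leaves now. In the truthful run any later purchase is at a price of at most $w_v$, so again $v$ gains nothing by lying.

Truthfulness is the case of a coalition of one. In that case $v$ leaves in this round under the lower of its two bids, and under the higher bid its final appointment can only be earlier. ∎

**Lemma 4.2.** *Under truthful bidding, the total cost of a clock equals $\sum_j\epsilon_j\,(x^j\cdot\tau^j)$, and $\sum_j\epsilon_j\,OPT(x^j)\le OPT(w)$.*

*Proof.* Suppose $v$ leaves in round $J$, so that $p^J_v=w_v$. Summation by parts gives

$$w_vt_v+\pi_v=p_v^J\tau_v^J+\sum_{j=2}^Jp_v^{j-1}(\tau_v^{j-1}-\tau_v^j)=\sum_{j=1}^J(p_v^j-p_v^{j-1})\tau_v^j=\sum_{j=1}^J\epsilon_jx_v^j\tau_v^j.$$

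Summing over $v$ proves the first claim. If $t^*$ is optimal for $w$, then (1) gives $OPT(w)=\sum_j\epsilon_j(x^j\cdot t^*)\ge\sum_j\epsilon_jOPT(x^j)$. ∎

**Theorem 4.3.** *With $\alpha$-certified tours, the randomized auction has expected total cost at most $\alpha\gamma\,OPT(w)$, and the deterministic auction has total cost at most $(8\alpha-1)\,OPT(w)$.*

*Proof.* The sets $S_j$, vectors $x^j$, and steps $\epsilon_j$ do not depend on the coins. By Lemma 4.2, it suffices to compare $x^j\cdot\tau^j$ with $OPT(x^j)$ for a fixed $j$.

Let $C$ be the tour most recently booked as of round $j$, and let $k$ be its window. Then $C$ passes through all of $S_j$, and $c(C)\le2L_k$. Also $L_k\le L$, where $L$ is the least threshold $L_i$ that is at least $h(S_j)$.

For the randomized auction, condition on $U$. This determines $C$ and $k$, and the mean of $z_v$ over the two orientations is $c(C)/2$. So for $v\in S_j$,

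$$E[\tau^j_v\mid U]\le\frac{2L_k}{\gamma-1}+L_k\le\frac{\gamma+1}{\gamma-1}L.$$

As in GK, $L$ has the same distribution as $h(S_j)\gamma^U$, whose mean is $h(S_j)(\gamma-1)/\ln\gamma$. Hence

$$E[x^j\cdot\tau^j]\le\frac{\gamma+1}{\ln\gamma}h(S_j)=\gamma h(S_j)\le\alpha\gamma\,OPT(x^j).$$

For the deterministic auction, $L<2h(S_j)$ and

$$\tau^j_v=2L_k+z_v\le4L_k-(c(C)-z_v).$$

The numbers $c(C)-z_v$ are the latencies along the reversal of $C$, so their $x^j$-weighted sum is at least $OPT(x^j)$. Thus

$$x^j\cdot\tau^j\le8h(S_j)-OPT(x^j)\le(8\alpha-1)OPT(x^j).\qquad∎$$

## 5. Generating tours and lower bounds.

We now construct certified tours. The simplest construction uses only a minimum spanning tree.

**Lemma 5.1.** *A 2-certified tour can be computed with $O(n^2)$ operations.*

*Proof.* Take a minimum spanning tree of $S\cup\{r\}$ rooted at $r$, and let $M>0$ be its cost. Let $m_v$ be the cost of the edge from $v$ to its parent, and set $x^S=m/M$. Doubling and shortcutting the tree gives a tour with $h(S)\le M$.

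For $A\subseteq S$, every connected graph on $A\cup\{r\}$ costs at least $\sum_{v\in A}m_v$. Indeed, substituting that graph for the parent edges of $A$ leaves $S\cup\{r\}$ connected. This is the core property of Bird's allocation [4, 13].

Given a schedule, number the customers of $S$ in the order they are served. Then $t_i$ is at least the length of the path $r,1,\dots,i$, so $t_i\ge m_1+\dots+m_i$. As in Queyranne's inequalities for one machine [21], it follows that $\sum_im_it_i\ge M^2/2$. Therefore $OPT(x^S)\ge M/2\ge h(S)/2$. ∎

To do better, we use the following theorem of Gal. We include a proof for completeness.

**Lemma 5.2** (see [9]). *Let $T$ be a tree rooted at $r$, with positive edge lengths $y_e$ of total $Y>0$ and with a customer at each nonroot leaf. One can compute in linear time a probability vector $x$ on these customers such that $x\cdot t\ge Y$ for every schedule $t$ in the metric of $T$.*

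*Proof.* Let $Y_e$ be the total length of $e$ and all edges below it. Send one unit of flow down from $r$, splitting it at each node among the child edges $e$ in proportion to $Y_e$. Let $f_e>0$ be the flow on $e$, and let $x_v$ be the flow reaching leaf $v$.

We claim that the sum of $y_g/f_g$ over the edges $g$ of any downward path that starts with $e$ and ends at a leaf is $Y_e/f_e$. This is clear for a leaf edge. In general it follows by induction, because each child edge $g$ of $e$ has $Y_g/f_g=(Y_e-y_e)/f_e$.

Let $P_v$ be the path from $r$ to $v$, and define $D(u,v)=\sum_{e\in P_u\setminus P_v}y_e/f_e$. Sibling edges have equal values of $Y_e/f_e$, so the claim gives $D(u,v)=D(v,u)$.

Write $u\prec v$ if leaf $u$ is served before leaf $v$. Before reaching $v$, the walk that visits the leaves in this order crosses every edge of $P_v$. It crosses an edge $e\notin P_v$ at least twice if $e\in P_u$ for some $u\prec v$. Since $\sum_{u:e\in P_u}x_u=f_e$, we obtain

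$$t_v\ge\sum_{e\in P_v}y_e+2\sum_{u\prec v}x_uD(u,v).$$

By the symmetry of $D$, summing over ordered pairs,

$$x\cdot t\ge\sum_ey_ef_e+\sum_{u\ne v}x_ux_vD(u,v)=\sum_ey_ef_e+\sum_ey_e(1-f_e)=Y.\qquad∎$$

In a tree metric, we apply the lemma to the subtree spanning $S\cup\{r\}$, with zero-length edges contracted. A depth-first traversal is then a 1-certified tour.

In a general metric, we find a suitable tree in the dual of the Held–Karp relaxation. On the complete graph with nodes $S\cup\{r\}$, this dual is

$$\text{Max}\quad 2\sum_{\emptyset\ne A\subseteq S}y_A\qquad\text{subject to:}\quad\sum_{A:\,e\in\delta(A)}y_A\le c_e\quad\forall e,\qquad y\ge0, \tag{D}$$

where $\delta(A)$ is the set of edges with exactly one end in $A$. We use two standard facts about its optimal value $H$.

1. Christofides's algorithm returns a tour of length at most $3H/2$ [22, 24]. (The degree constraints of the relaxation do not affect its value in a metric [11].)
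2. An optimal solution of (D) with laminar support can be computed in polynomial time, by the ellipsoid method followed by uncrossing [15].

**Lemma 5.3.** *A $3/2$-certified tour can be computed in polynomial time.*

*Proof.* Let $y$ be an optimal solution of (D) with laminar support. Build a tree $T$ with root $r$ and one further node for each set $A$ in the support. Join $A$ by an edge of length $y_A$ to the smallest support set strictly containing it, or to $r$ if there is none. Place each customer of $S$ at the smallest support set containing it, or at $r$ if there is none. Every nonroot leaf receives a customer, and the total length of $T$ is $H/2>0$.

The distance in $T$ between $u,v\in S\cup\{r\}$ is the sum of $y_A$ over the sets separating them, which is at most $c(u,v)$. So every schedule for $c$, restricted to $S$, is also a schedule for $T$. Lemma 5.2 yields $x^S$ with $OPT(x^S)\ge H/2$. Christofides's tour has $h(S)\le3H/4\le\frac32OPT(x^S)$. ∎

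Combining these constructions with Lemma 4.1 and Theorem 4.3 gives our main result.

**Theorem 5.4.** *For the weighted MLP with idling allowed, there are polynomial-time mechanisms that are monotone, truthful, and weakly group-strategyproof for every outcome of their coins, and whose expected total cost is at most the following multiples of $OPT(w)$:*

1. *in general metrics, $3\gamma/2$ (randomized) and $11$ (deterministic);*
2. *in general metrics, using $O(n^3)$ operations, $2\gamma$ (randomized) and $15$ (deterministic);*
3. *in tree metrics, $\gamma$ (randomized) and $7$ (deterministic).*

As in [1], we treat the random shift as an exact real number, and we count rounding to a threshold as one operation. Discretizing the shift into $q$ values costs a factor of $1+O(1/q)$ and does not affect the incentives. The $\epsilon_j$ solve a triangular linear system, so they have polynomial encoding length.

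## 6. The limits of ascending auctions.

A *star* has leaves $i$ at distances $l_i>0$ from the center $r$, with any number of customers at each leaf. In this section we determine the best deterministic guarantee on stars.

### 6.1. A better clock for stars.

On a star we can move the appointments one leaf at a time.

**Theorem 6.1.** *On stars there is a deterministic polynomial-time clock with total cost at most $(3+2\sqrt2)\,OPT(w)$.*

*Proof.* Set $a=1+1/\sqrt2$, so that $2a+a/(a-1)=3+2\sqrt2$. Call a leaf *live* if it has a remaining customer, and let $Y$ be the total length of the live leaves. A *trip* to leaf $i$ is a time interval of length $2l_i$. The appointment of a remaining customer is the midpoint of the trip most recently booked for its leaf. We maintain a frontier $\theta$, initially infinite.

At the start of each round, replace $\theta$ by $\min\{\theta,2(a+1)Y\}$. Then, while $\theta>2aY$, do the following. Take the live leaf $i$ whose current trip is latest in time, counting a leaf without a trip as latest. Book the trip $[\theta-2l_i,\theta]$ for it, and decrease $\theta$ by $2l_i$. Finally, let $x$ put mass $l_i/Y$ on one remaining customer at each live leaf $i$.

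Trips do not overlap, $\theta$ stays positive, and appointments only move earlier, so this is a clock. Each leaf is rebooked at most once per round. If the first step lowers $\theta$, then every live leaf is rebooked. Consequently, booked trips fill the entire interval from $\theta$ to any current trip of a live leaf.

Fix a round and a live leaf $i$, whose trip starts at time $\sigma$. The trips in $[\theta,\sigma]$ belong to distinct leaves, since none of those leaves can be rebooked before $i$ is. Let $\Lambda_i$ be the total length of those leaves that are still live, and let $\Delta$ be the total length of the others. Then

$$\sigma=\theta+2\Lambda_i+2\Delta\le2aY+2\Lambda_i+2\Delta.$$

If $\sigma>\theta$, then all these leaves were live when the trip ending at $\sigma$ was booked. Hence $\sigma\ge2a(Y+\Delta)$. Eliminating $\Delta$ gives

$$\sigma\le2aY+\frac{2a}{a-1}\Lambda_i,$$

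and this also holds if $\sigma=\theta$. The appointment at leaf $i$ is therefore at most $2aY+\frac a{a-1}(2\Lambda_i+l_i)$. Since $\sum_il_i(2\Lambda_i+l_i)=Y^2$, we get $x\cdot\tau\le(3+2\sqrt2)Y$. Lemma 5.2 gives $OPT(x)\ge Y$, and Lemma 4.2 completes the proof. ∎

### 6.2. A matching lower bound.

We prove the lower bound in a permissive model. A *deterministic ascending auction* knows the metric and a finite set $\Omega$ containing all the weights. It repeatedly chooses a remaining customer $v$ and a number $q$, and asks whether $w_v>q$. If the answer is no, then $v$ leaves. The auction learns $w_v$ and must fix $t_v$ before asking another question. It continues until everyone has left.

Every deterministic clock has this form: in each round, ask about the pairs $(v,q)$ with $x_v>0$, $q\in\Omega$, and $q\ge p_v$, in increasing order of the key that bid $q$ would give $v$. The deferred-acceptance auctions of [10] have this form as well, with scores in place of keys.

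We begin with a lemma about sets of times.

**Lemma 6.2.** *For every $\sigma<3+2\sqrt2$ there is an $m$ for which no sets $W_1,\dots,W_m\subset[1,\infty)$, with minima $d_1,\dots,d_m$, satisfy the following for all $\nu$:*

1. $1\le|W_\nu|\le\nu$;
2. $\sum_{t\in W_\nu}t\le\sigma|W_\nu|^2$;
3. *the elements of $W_\nu$ and the numbers $d_{\nu+1},\dots,d_m$ are pairwise at least 2 apart.*

*Proof.* Choose $\delta\in(0,1/3]$ with $\sigma<3+2\sqrt2-5\delta$. Set $\nu_0=\lceil4/\delta^2\rceil$, $\nu_1=\nu_0^{\exp(9/\delta)}$, and $m=\lceil\nu_1^3\rceil$. Suppose the sets exist, and define

$$g_\nu(t)=t-2\,|\{\mu>\nu:d_\mu<t\}|,\qquad a_\nu=\frac{g_\nu(d_\nu)}{2\nu}.$$

Property 3 gives $g_\nu(d_\nu)\ge1$, and properties 1 and 2 give $d_\nu\le\sigma\nu$. So $0<a_\nu<3$.

Fix $\nu\in[\nu_0,m]$ maximizing $a_\nu-\frac\delta3\ln\ln\nu$. Comparison with $\nu_0$ shows that $\nu\le\nu_1$, so $\nu^3\le m$. For $\nu<\mu\le\nu^3$ we have $\ln\ln\mu-\ln\ln\nu\le3(\mu-\nu)/\mu$. Indeed, the left side is at most $(\mu-\nu)/\nu$ when $\mu\le2\nu$, and at most $\ln3$ otherwise. The choice of $\nu$ therefore gives

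$$a_\mu\mu\le a_\nu\nu+(a_\nu+\delta)(\mu-\nu)\qquad\text{for }\nu<\mu\le\nu^3. \tag{2}$$

Let $k=|W_\nu|$, and for $0\le s<k$ let $t$ be the $(s+1)$st smallest element of $W_\nu$. By property 3, $g_\nu(t)\ge2a_\nu\nu+2s$. Since $t<6\nu^2$, at most $3\nu^2$ of the numbers $d_{\nu+1},\dots,d_m$ lie below $t$. So there is a least $\mu>\nu$ with $d_\mu>t$, and $\mu\le\nu+3\nu^2+1\le\nu^3$. Put $D=\mu-\nu\ge1$. The $D-1$ numbers $d_{\nu+1},\dots,d_{\mu-1}$ lie below $t$, so

$$t\ge g_\mu(t)=g_\nu(t)+2(D-1)\ge2a_\nu\nu+2s+2D-2. \tag{3}$$

Property 3 also gives $2a_\mu\mu=g_\mu(d_\mu)\ge g_\mu(t)+2$. Combining this with (2) and (3) yields

$$(a_\nu+\delta-1)D\ge s.$$

The case $s=0$ shows that $a:=a_\nu+2\delta$ is at least $1+\delta$. For every $s$ we then have $D\ge s/(a-1)$, and (3) gives $t\ge2a_\nu\nu-2+2sa/(a-1)$. Average over $s$ and use property 2. Since $a/(a-1)\le1+1/\delta$ and $3+1/\delta\le\delta\nu$,

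$$\sigma k\ge2a_\nu\nu-2+(k-1)\frac a{a-1}\ge(2a-5\delta)\nu+k\frac a{a-1}.$$

As $\nu\ge k$ and $2a>5\delta$, we conclude that $\sigma\ge2a+\frac a{a-1}-5\delta\ge3+2\sqrt2-5\delta$. This is a contradiction. ∎

**Theorem 6.3.** *For every $\rho<3+2\sqrt2$ there are a star and a finite set $\Omega$ on which no deterministic ascending auction guarantees $\sum_vw_vt_v\le\rho\,OPT(w)$.*

*Proof.* We may assume $\rho\ge1$. Choose $\sigma\in(\rho,3+2\sqrt2)$ and take $m$ from Lemma 6.2. Choose $K\ge2$ with $\rho(1+8m^2/K)\le\sigma$, and then $N$ with

$$\sum_{R=1}^N\frac1R>\sum_{e=1}^m(K^e+1).$$

The star has $m$ leaves of length 1, each with $N$ customers, and $\Omega=\{1,1/2,\dots,1/N\}$. Suppose some auction achieves the factor $\rho$. We describe an adversary.

Initially all leaves are *open*. An open leaf with $R$ remaining customers has *value* $1/R$. When the adversary *closes* a leaf, its value is frozen. A question about a customer is answered as though its weight were the current value of its leaf, and a customer who leaves has that weight. Values never decrease. So at any moment, giving each remaining customer the value of its leaf produces a weight vector consistent with all answers so far.

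There are $m$ epochs, and one leaf is closed at the end of each. Epoch $e$ ends as soon as the customers who have left open leaves during it weigh at least $K^e$ and have had their times fixed. Their weight is then less than $K^e+1$. By the choice of $N$, no open leaf is ever emptied, so every epoch does end.

Consider the end of epoch $e$, when $\nu=m-e+1$ leaves are open, and let $w$ be the consistent vector just described. Let $X$ be the restriction of $w$ to the customers who left open leaves in this epoch, and let $X_i$ be its total at leaf $i$. At each leaf, the customers who remain (or who remained when it was closed) weigh 1 in total. So the weight outside $X$ is at most

$$m+\sum_{e'<e}(K^{e'}+1)\le4mK^{e-1}.$$

Any ordering of the leaves serves everyone by time $2m$, and $OPT(X)\ge K^e$. Hence $OPT(w)\le(1+8m^2/K)\,OPT(X)$.

Let $\theta_i$ be the earliest time fixed so far at leaf $i$. On input $w$ the auction behaves exactly as it has until now, so its guarantee implies

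$$\sum_{i:X_i>0}X_i\theta_i\le\sigma\,OPT(X).$$

Put $I(z)=\{i:X_i>z\}$. The left side equals $\int_0^\infty\sum_{i\in I(z)}\theta_i\,dz$. Visiting the leaves in decreasing order of $X_i$, at times $1,3,5,\dots$, shows that $OPT(X)\le\int_0^\infty|I(z)|^2dz$. Therefore some nonempty set $I$ of open leaves satisfies $\sum_{i\in I}\theta_i\le\sigma|I|^2$. The adversary sets $W_\nu=\{\theta_i:i\in I\}$ and closes the leaf of $I$ with the smallest $\theta_i$.

Times fixed at distinct leaves are at least 1 and differ by at least 2. Thus $W_1,\dots,W_m$ have all three properties of Lemma 6.2, a contradiction. ∎

### 6.3. Arbitrary mechanisms.

Once payments are counted, some loss is unavoidable for every mechanism. The following argument is a direct application of the method of Hartline and Roughgarden [14].

**Proposition 6.4.** *Consider a star with $n$ unit leaves and one customer at each. No mechanism with nonnegative payments that is truthful, even only in expectation, guarantees expected total cost less than $\frac{2n}{n+1}OPT(w)$ for all $w$.*

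*Proof.* Fix the other bids, and let $T(z)$ be the expected time of $v$ when it bids $z$. By truthfulness, the expected cost of $v$ is a nonnegative concave function of its weight $z$, with supergradient $T(z)$. It is therefore at least $\int_0^zT(s)\,ds$.

Now draw the weights independently from the exponential distribution with mean 1. The expected cost of $v$ is at least $E\int_0^\infty T(s)e^{-s}ds=E[t_v]$. Every schedule has $\sum_vt_v\ge n^2$, so the expected total cost is at least $n^2$. On the other hand, $OPT(w)=\sum_vw_v+2\sum_{\{u,v\}}\min\{w_u,w_v\}$, whose mean is $n(n+1)/2$. ∎

## 7. Concluding remarks.

Our factor of $3\gamma/2$ has two sources. The $\gamma$ comes from the GK windows, and the $3/2$ comes from Christofides's algorithm. Any polynomial-time algorithm that finds tours within a factor $\alpha$ of the Held–Karp bound can be substituted in Lemma 5.3, giving $\alpha\gamma$ and $8\alpha-1$.

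ALW asked for linear relaxations that address the latency objective directly. Our analysis uses one whose only variables are the latencies. Its constraints are $x^S\cdot t\ge h(S)/\alpha$, one for each set $S$, and by (1) the steps $\epsilon_j$ form a feasible dual solution.

Several gaps remain. For deterministic ascending auctions, the best factor lies between $3+2\sqrt2$ and 7 on trees, and between $3+2\sqrt2$ and 11 in general. We do not know whether a universally truthful polynomial-time mechanism can match the factor $\gamma$ available for public weights. Finally, our auctions rely on idling. Removing the idle time and shortcutting the walk only reduces the latencies, but it may destroy monotonicity. We leave open whether a constant factor is possible when the repairman must follow a permutation without delay.
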